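# On Nute's Conditional Logics and Intransitive Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen showed that Nute's systems, long taken to axiomatize Lewis' logics V and VC, do not prove the axiom CA. This paper asks which notion of similarity they describe instead. I drop the transitivity of "at least as close" and evaluate a conditional at the top cycle of its antecedent. Nute's systems are sound for this semantics, and they become complete when ties among groups of worlds are admitted. Without group ties, one further axiom gives the logic of a single similarity scale with a threshold of discrimination. By contrast, the logic of all asymmetric closeness relations, of partial orders, or of the majority of any fixed number m ≥ 2 of Lewis orderings has no finite axiomatization with the usual rules. Without centering, it has none with any finite set of schematic rules. Finally, the logic of all asymmetric closeness relations is shown to be PSPACE-complete, with or without centering.

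## 1 Introduction

Nute (1980, 1984) offered two systems, here called **Vn** and **VCn**, as axiomatizations of the logics **V** and **VC** of Lewis (1973). Wen (2019) found that they do not prove

$$(\mathrm{CA})\qquad(\varphi>\chi)\land(\psi>\chi)\to(\varphi\lor\psi>\chi),$$

and he amended them. One may still ask what the unamended systems are logics of.

Wen's countermodel suggests an answer. At one of its worlds, the selection function picks 1 from {1,2}, but picks everything from {1,3}, {2,3} and {1,2,3}. This is a sorites series: 1 is noticeably closer than 2, while 3 cannot be told from either. In each case the function picks the *top cycle*, the least nonempty set of candidates that are all closer than all the other candidates (Good 1971; Smith 1973). So is Nute's logic just Lewis' logic with an intransitive "at least as close"? If not, what has to be added to it? Intransitivity arises both from imperfect discrimination (Luce 1956) and from aggregating several respects of similarity. The latter connects counterfactuals with social choice (Morreau 2010; Kroedel and Huber 2013).

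I will show that the answer to the first question is no. Nute's systems need a further device, namely ties that take effect only when a whole group of worlds satisfies the antecedent (Section 3). The answer to the second question depends on the source of the intransitivity. For one scale with a threshold, a single axiom suffices (Section 4). For two or more respects combined by majority, no finite set of axioms suffices with the usual rules. The same holds for every logic between that of two linear orders and that of all asymmetric relations. For the uncentered logics of classes of relations in this range, adding finitely many schematic rules does not help either (Section 5). Still, the logic of all asymmetric relations is no harder to decide than Lewis' (Section 6).

The closest logical work that I know is Parent (2024), who obtains finite axiomatizations under several weakenings of transitivity. Booth and Varzinczak (2026) study belief revision with interval orders. These works select best worlds rather than top cycles, and the usual clause in terms of maximal worlds validates CA for every relation. Mierzewski (2025) characterizes a probabilistic conditional that has CV without CA, but that conditional does not satisfy Nute's axiom CSO.

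In choice theory, top cycles are known to satisfy the conditions corresponding to CV and CSO (Bordes 1976; Brandt and Harrenstein 2011). Ehlers and Sprumont (2008) characterize top-cycle choice by a few conditions, which refer to individual alternatives. Section 5 shows that no such finite list exists in the language of conditionals, whose letters range over arbitrary propositions.

## 2 Preliminaries

Formulas are built from variables by the Boolean connectives and $>$, with unrestricted nesting. I write $\varphi\ll\psi$ for $(\varphi\lor\psi)>\neg\psi$, and $\Box\varphi$ for $\neg\varphi>\bot$. Apart from FER, the names below are those used by Wen.

- (PC) Classical tautologies and modus ponens
- (ID) $\varphi>\varphi$
- (CM) $(\varphi>\psi\land\chi)\to(\varphi>\psi)\land(\varphi>\chi)$
- (CC) $(\varphi>\psi)\land(\varphi>\chi)\to(\varphi>\psi\land\chi)$
- (CV) $(\varphi>\chi)\land\neg(\varphi>\neg\psi)\to(\varphi\land\psi>\chi)$
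- (CSO) $(\varphi>\psi)\land(\psi>\varphi)\to((\varphi>\chi)\leftrightarrow(\psi>\chi))$
- (MOD′) $(\neg\varphi>\varphi)\to(\psi>\varphi)$
- (CMP) $(\varphi>\psi)\to(\varphi\to\psi)$
- (CS) $\varphi\land\psi\to(\varphi>\psi)$
- (FER) $(\varphi\ll\chi)\land(\psi\ll\xi)\to(\varphi\ll\xi)\lor(\psi\ll\chi)$
- (RCEC) From $\varphi\leftrightarrow\psi$ infer $(\chi>\varphi)\leftrightarrow(\chi>\psi)$
- (RCEA) From $\varphi\leftrightarrow\psi$ infer $(\varphi>\chi)\leftrightarrow(\psi>\chi)$
- (RCK) From $\bigwedge_{i=1}^n\psi_i\to\psi$ infer $\bigwedge_{i=1}^n(\varphi>\psi_i)\to(\varphi>\psi)$, for $n\ge0$

The systems are

$$\begin{aligned}
\mathbf{Vn}&=\langle\mathrm{PC,ID,CM,CC,CV,MOD',CSO;RCEC}\rangle, &\mathbf{Vs}&=\mathbf{Vn}+\mathrm{FER},\\
\mathbf{VCn}&=\mathbf{Vn}+\mathrm{CMP}+\mathrm{CS}, &\mathbf{VCs}&=\mathbf{VCn}+\mathrm{FER}.
\end{aligned}$$

RCK and RCEA are derivable in all four, since their derivations in Wen (2019, proof of Proposition 3) do not use CA.

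A *structure* is a triple $(S,\prec,\mathcal B)$, where $S$ is a possibly empty set, $\prec$ is an asymmetric relation on $S$ ("closer than"), and $\mathcal B$ is a family of subsets of $S$, called *group ties*. It is *plain* if $\mathcal B=\emptyset$. I write $D\prec E$ if $u\prec v$ for all $u\in D$ and $v\in E$. A *front* of a set $X$ is a nonempty $D\subseteq X\cap S$ such that

1. $D\prec(X\cap S)\setminus D$, and
2. every group tie that is included in $X$ and meets $D$ is included in $D$.

A *frame* is a nonempty set $W$ with a structure $\mathfrak S_w$ on some $S_w\subseteq W$ for each $w\in W$. A model adds a valuation, and $[\varphi]$ is the truth set of $\varphi$. The conditional $\varphi>\psi$ is true at $w$ iff $[\varphi]\cap S_w=\emptyset$ or some front of $[\varphi]$ in $\mathfrak S_w$ is included in $[\psi]$.

No limit assumption is made. If $\mathfrak S_w$ is plain and $\prec$ is the strict part of a total preorder, this is Lewis' truth condition. In every model, $\Box\varphi$ is true at $w$ iff $S_w\subseteq[\varphi]$.

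To *put a new point in front* of a structure is to add it, make it closer than all old points, and leave the group ties unchanged. A frame is *centered* if each $\mathfrak S_w$ arises by putting $w$ in front of some structure. Adjectives such as "plain" apply to a frame when they apply to all its structures. The *logic* of a class of frames is the set of formulas valid in all of them. Let **Vt** and **VCt** be the logics of plain frames and of centered plain frames.

**Lemma 1.** *In every structure:*

*(a) The fronts of $X$ form a chain, and $X\cap S$ is one of them if it is nonempty.*

*(b) If $D$ is a front of $X$, and $Y\subseteq X$ meets $D$, then $D\cap Y$ is a front of $Y$.*

*(c) A front of a front of $X$ is a front of $X$.*

*(d) If $\mathfrak S_w$ is plain, then $\varphi\ll\psi$ is true at $w$ iff $[\psi]\cap S_w=\emptyset$ or $D\prec[\psi]\cap S_w$ for some front $D$ of $[\varphi]$.*

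*Proof.* If $D,E$ are fronts of $X$ with $u\in D\setminus E$ and $v\in E\setminus D$, then $u\prec v\prec u$, which is impossible. The rest of (a), and (b) and (c), are immediate from the definition. For (d), note that in a plain structure the fronts of $X\cup Y$ disjoint from $Y$ are exactly the fronts $D$ of $X$ with $D\prec Y\cap S$. ∎

In a finite structure, let $\mathrm{top}(X)$ be the least front of $X$, or $\emptyset$ if there is none. In the plain case this is the top cycle.

For a finite set $A$, call $f:\wp(A)\to\wp(A)$ a *Nute function* if it satisfies:

- (id) $f(X)\subseteq X$.
- (mod) If $f(X)=\emptyset$, then $f(Y)\cap X=\emptyset$.
- (cv) If $Y\subseteq X$ meets $f(X)$, then $f(Y)\subseteq f(X)$.
- (cum) If $f(X)\subseteq Y\subseteq X$, then $f(Y)=f(X)$.

Its *core* is $A_f=\{a:f(\{a\})\ne\emptyset\}$. By (id), (mod) and (cum), $f(X)=f(X\cap A_f)$, and this set is empty iff $X\cap A_f$ is. Write $X\ll Y$ for $f(X\cup Y)\cap Y=\emptyset$. The condition corresponding to FER is:

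- (fer) If $X\ll Y$ and $X'\ll Y'$, then $X\ll Y'$ or $X'\ll Y$.

A *representation* of $f$ is a finite structure with a labelling $\ell:S\to A$ such that $f(X)=\ell[\mathrm{top}(\ell^{-1}X)]$ for all $X\subseteq A$. As in Kraus, Lehmann and Magidor (1990), a label may occur many times. The following lemma reduces completeness to representation. Its method is the standard one for axioms without nesting (Lewis 1974).

**Lemma 2.** *Let $\Lambda$ be one of the four systems. Let $\mathcal K$ be a class of structures, closed under isomorphism, which contains a representation of every Nute function, or of every Nute function satisfying (fer) if $\Lambda$ is **Vs** or **VCs**. Then every $\Lambda$-consistent formula is satisfiable in a finite frame in which each $\mathfrak S_w$ belongs to $\mathcal K$ or, for **VCn** and **VCs**, arises by putting $w$ in front of a member of $\mathcal K$.*

*Proof.* Let $\alpha$ be consistent. Let $A$ consist of the consistent conjunctions obtained by choosing, for each subformula of $\alpha$, either it or its negation. For $X\subseteq A$ let $\hat X$ be the disjunction of $X$. The map $X\mapsto\hat X$ preserves the Boolean operations up to provable equivalence. Each subformula $\varphi$ is provably equivalent to the disjunction of $|\varphi|=\{a:{}\vdash a\to\varphi\}$.

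For $a\in A$ choose a maximal consistent set $\Gamma_a$ containing $a$, and put $f_a(X)=\{b:(\hat X>\neg b)\notin\Gamma_a\}$. Since $\hat Y$ is equivalent to $\bigwedge_{b\notin Y}\neg b$, RCK gives

$$(\hat X>\hat Y)\in\Gamma_a\iff f_a(X)\subseteq Y.\tag{1}$$

By (1), RCEA and RCEC, the axioms ID, MOD′, CV and CSO make $f_a$ a Nute function. If present, FER gives (fer), while CMP and CS give $f_a(X)=\{a\}$ whenever $a\in X$.

Let $W$ be the disjoint union of $A$ and two copies of a representation in $\mathcal K$ of each $f_a$. Extend the labellings to $\ell:W\to A$ by the identity on $A$. Give each $w$ a copy of the representation of $f_{\ell(w)}$ that does not contain $w$. In the centered case put $w$ in front; the result still represents $f_{\ell(w)}$. Interpret each variable $p$ of $\alpha$ by $\ell^{-1}|p|$. Induction using (1) gives $[\varphi]=\ell^{-1}|\varphi|$ for all subformulas $\varphi$. Hence $[\alpha]\ne\emptyset$. ∎

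## 3 A Semantics for Nute's Axiomatizations

**Proposition 3.** ***Vn** is the logic of all frames, and **VCn** is the logic of all centered frames. In both cases finite frames suffice.*

*Proof.* First I prove soundness. Fix a world $w$ and intersect all truth sets with $S_w$. CM and RCEC are immediate, and ID and CC follow from Lemma 1(a).

For MOD′: if $\neg\varphi>\varphi$ is true, then $[\neg\varphi]$ is empty, so $\psi>\varphi$ is true by Lemma 1(a).

For CV: the premises give a front of $[\varphi]$ that is included in $[\chi]$ and meets $[\psi]$. Apply Lemma 1(b).

For CSO: assume $\varphi>\psi$, $\psi>\varphi$ and $\varphi>\chi$. If $[\varphi]$ is empty, so is $[\psi]$, and $\psi>\chi$ is true. Otherwise take a front $D\subseteq[\psi\land\chi]$ of $[\varphi]$ and a front $E\subseteq[\varphi]$ of $[\psi]$. Both are fronts of $[\varphi\land\psi]$, so they are comparable. If $E\subseteq D$, then $E$ witnesses $\psi>\chi$. If $D\subseteq E$, then $D$ is a front of $E$ by Lemma 1(b), so $D$ witnesses $\psi>\chi$ by Lemma 1(c). The other direction is symmetric.

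For CMP and CS: in a centered frame, $\{w\}$ is the least front of every set containing $w$.

Now I prove completeness, using Lemma 2. Given a Nute function $f$, take $S=A_f$, with each point as its own label. Let $a\prec b$ iff $a\neq b$ and $f(\{a,b\})=\{a\}$. Let the group ties be the nonempty sets $B$ with $f(B)=B$.

Suppose $X$ meets $S$. If $a\in f(X)$ and $b\in(X\cap S)\setminus f(X)$, then (cv) gives $a\prec b$. If a group tie $B\subseteq X$ meets $f(X)$, then (cv) gives $B=f(B)\subseteq f(X)$. So $f(X)$ is a front of $X$. By Lemma 1(a), every front of $X$ meets $f(X)$. By (cum), $f(X)$ is a group tie, so every front includes it. Therefore $f(X)=\mathrm{top}(X)$. ∎

The group ties cannot be dropped. By Lemma 1(a) and (d), every plain frame validates

$$(\varphi\ll\psi)\land(\varphi\ll\chi)\to(\varphi\ll\psi\lor\chi).\tag{2}$$

But (2) fails for the linear order $1\prec2\prec3$ with the group tie $\{1,2,3\}$, when $\varphi,\psi,\chi$ are true exactly at $1,2,3$ respectively. It still fails when a new world is put in front. Formula (2) is a version of the condition $\hat\gamma$ of Brandt and Harrenstein (2011), and this choice function is one of their examples. Section 5 will show that adding (2), or any finite list of schemes, does not turn **Vn** into **Vt**.

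## 4 Axiomatizations for Similarity with a Threshold

A plain structure is a *threshold order* if there is $h:S\to\mathbb N$ with $u\prec v$ iff $h(u)+1<h(v)$. It is an *interval order* if $u\prec x$ and $v\prec y$ imply $u\prec y$ or $v\prec x$. This is the Ferrers condition, after which FER is named. Threshold orders are semiorders, and semiorders are interval orders.

Wen's countermodel is a centered frame of threshold orders on $\{0,1,2,3\}$. At world 0 take $h(0)=0$, $h(1)=2$, $h(3)=3$ and $h(2)=4$. At any other world $i$ take $h(i)=0$, and $h=2$ elsewhere. The next proposition gives the logic of models of this kind.

**Proposition 4.** ***Vs** is the logic of frames of interval orders, and also of finite frames of threshold orders. The same holds for **VCs** and centered frames.*

*Proof.* For soundness it remains to check FER. Suppose its premises are true and its conclusion is false at $w$, and intersect all truth sets with $S_w$. By Lemma 1(d), $[\chi]$ and $[\xi]$ are nonempty, and there are fronts $D$ of $[\varphi]$ and $E$ of $[\psi]$ with $D\prec[\chi]$ and $E\prec[\xi]$. Since the conclusion is false, there are $u\in D$, $y\in[\xi]$, $v\in E$ and $x\in[\chi]$ with $u\not\prec y$ and $v\not\prec x$. But $u\prec x$ and $v\prec y$, contrary to the Ferrers condition.

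Putting a point in front of a threshold order gives a threshold order. So for completeness it suffices, by Lemma 2, to represent each Nute function $f$ satisfying (fer) by a threshold order. I work with subsets of the core, which may be assumed nonempty.

First I show:

$$X\ll Y\text{ and }X\ll Z\quad\Longrightarrow\quad X\ll Y\cup Z.\tag{3}$$

The hypotheses can be rewritten as $X\cup Y\ll Y$ and $X\cup Z\ll Z$. By (fer), $f(X\cup Y\cup Z)$ is disjoint from $Z$ or from $Y$, say from $Z$. By (cum) it then equals $f(X\cup Y)$, so it is disjoint from $Y$ too. This proves (3).

Next, for nonempty $X$ let $N(X)=\{a:a\in f(X\cup\{a\})\}$. Thus $a\notin N(X)$ iff $X\ll\{a\}$, and by (fer) the sets $N(X)$ form a chain. Number the core as $1,\dots,n$ so that each $N(X)$ is an initial segment $[1,r(X)]$. Clearly $f(X)=X\cap N(X)$. By (3), $X\ll(r(X),n]$. Hence, by (cum),

$$f\big(X\cup(r(X),n]\big)=f(X)=X\cap[1,r(X)].\tag{4}$$

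Now I list sets $C_1,C_2,\dots$, called levels, in stages $j=1,\dots,n$. Stage $j$ lists first $[1,j]$, and then $[1,j]\setminus Y$ for every nonempty $Y$ with $r(Y)=j$. Empty levels are kept. The points of the representation are the pairs $(t,a)$ with $a\in C_t$, where $\ell(t,a)=a$ and $h(t,a)=t$.

Let $X$ be nonempty. A front cannot separate incomparable points. So $\mathrm{top}(\ell^{-1}X)$ consists of the points of $\ell^{-1}X$ on the first maximal run of consecutive levels that meet $X$. This run begins with the first level of stage $m=\min X$, and $m\le r(X)$ by (4).

I claim that every level of stage $j$ meets $X$ if $m\le j<r(X)$. The first level contains $m$. Suppose $X$ misses $[1,j]\setminus Y$, where $r(Y)=j$. Then $X\cup\{j+1\}\subseteq Y\cup(j,n]$. By (4), $f(Y\cup(j,n])=Y\cap[1,j]$, and this set contains $m$. So (cv) gives $f(X\cup\{j+1\})\subseteq[1,j]$. This contradicts $j+1\in N(X)$ and proves the claim.

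The run therefore reaches the first level $[1,r(X)]$ of stage $r(X)$. It ends within that stage, because the level $[1,r(X)]\setminus X$ misses $X$. Hence $\ell[\mathrm{top}(\ell^{-1}X)]=X\cap[1,r(X)]=f(X)$. ∎

**Corollary 5.** $\mathbf{Vn}\subsetneq\mathbf{Vt}\subsetneq\mathbf{Vs}\subsetneq\mathbf V$ *and* $\mathbf{VCn}\subsetneq\mathbf{VCt}\subsetneq\mathbf{VCs}\subsetneq\mathbf{VC}$.

*Proof.* **V** and **VC** are the logics of total preorders and of centered total preorders (Lewis 1973), whose strict parts are interval orders. So the inclusions follow from Propositions 3 and 4. The first is strict by (2). The second is strict because FER fails on four points whose only comparisons are $u\prec x$ and $v\prec y$, with or without a new world in front. The third is strict by Wen's countermodel to CA. ∎

## 5 Non-Finite Axiomatizability for Several Respects of Similarity

A plain structure is *two-dimensional* if $\prec$ is the intersection of two strict linear orders (Dushnik and Miller 1941). The orders may coincide, and the empty structure counts. One world is then closer than another just in case it is closer in both respects. The fronts of $X$ are the nonempty common initial segments of the two orders on $X\cap S$. Let **Vd** and **VCd** be the logics of finite two-dimensional frames and of the centered ones among them.

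For $n\ge2$ take variables $p_1,\dots,p_n,q_1,\dots,q_n,r,s$, and let $p=\bigvee_ip_i$ and $q=\bigvee_iq_i$. Let $\theta_n$ be the following weak relative of FER:

$$\bigwedge_{i=1}^n\Big[\neg(q_i\ll p)\land\neg(p_i\ll q)\land(p\lor q_i\ll s)\land(q\lor p_i\ll r)\Big]\to(p\ll r)\lor(q\ll s).$$

**Lemma 6.** $\theta_n\in\mathbf{Vt}$.

*Proof.* Suppose $\theta_n$ is false at $w$ in a plain model, and intersect all truth sets with $S_w$. By Lemma 1(d), $[r]$ and $[s]$ are nonempty, and there are fronts $D_i$ of $[p\lor q_i]$ and $E_i$ of $[q\lor p_i]$ with $D_i\prec[s]$ and $E_i\prec[r]$.

Since $q_i\ll p$ is false, $D_i$ meets $[p]$. By Lemma 1(a) and (b), $D=[p]\cap\bigcap_iD_i$ is a front of $[p]$. Likewise $E=[q]\cap\bigcap_iE_i$ is a front of $[q]$.

Since $p\ll r$ and $q\ll s$ are false, there are $u\in D$ and $v\in E$ such that neither $\{u\}\prec[r]$ nor $\{v\}\prec[s]$. Thus $u$ lies in no $E_i$, and $v$ lies in no $D_i$. Choose $i,j$ with $u\in[p_i]$ and $v\in[q_j]$. Since $D_j$ is a front, $u\prec v$. Since $E_i$ is a front, $v\prec u$. This is a contradiction. ∎

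I now construct structures that refute $\theta_n$ but are hard to tell from two-dimensional ones. Let $K=\{k_1,\dots,k_n\}$, $L=\{l_1,\dots,l_n\}$ and $A=K\cup L\cup\{d,e\}$. In the structure $\mathfrak A_n$ on $A$, let $u\prec v$ iff $u\in K\cup L$ and $v\in\{d,e\}$. The group ties are

$$K\cup\{d\},\qquad L\cup\{e\},\qquad L\cup\{k_i,k_j,d\},\qquad K\cup\{l_i,l_j,e\}\qquad(i\ne j).$$

Write $f_n(X)$ for $\mathrm{top}(X)$ in $\mathfrak A_n$. Then

$$f_n(X)=\begin{cases}X\setminus\{d,e\}&\text{if $X$ meets $K\cup L$ and includes no group tie,}\\X&\text{otherwise.}\end{cases}$$

Let $\mathfrak F_n$ be the frame on $A\cup\{o\}$ in which $o$ has the structure $\mathfrak A_n$ and every other world has the empty structure. Its centered version puts each world in front of its structure. Make $p_i,q_i,r,s$ true exactly at $k_i,l_i,d,e$ respectively. The sets $K\cup\{l_i,e\}$ and $L\cup\{k_i,d\}$ include no group tie, whereas $K\cup\{d\}$ and $L\cup\{e\}$ do. It follows that $\theta_n$ is false at $o$ in both versions.

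**Lemma 7.** *For every $b\in K$ and $c\in L$ there is a finite two-dimensional structure with a labelling $\ell$ onto $A$ such that*

$$\ell[\mathrm{top}(\ell^{-1}X)]=f_n(X)$$

*for all $X\subseteq A$ with $X\cap K\neq\{b\}$ and $X\cap L\neq\{c\}$.*

*Proof.* I write the two orders as words. Each consists of a head, which tests whether $X$ includes $K$ or $L$, and a tail.

For the heads, choose sets $C_0,\dots,C_N$, with $N$ odd, such that $C_0=C_{N-1}=C_N=K\cup L$ and the remaining sets list all pairs $\{k_i,l_j\}$, possibly with repetitions. Let $G_t$ be a block of new points, one labelled by each member of $C_t$. Each block is written in opposite directions in the two heads:

$$\begin{aligned}
H_1&=(G_1G_0)(G_3G_2)\cdots(G_NG_{N-1}),\\
H_2&=G_0(G_2G_1)\cdots(G_{N-1}G_{N-2})\,G_N.
\end{aligned}$$

Distinct points in the same block or in blocks with consecutive indices are thus incomparable, and $G_t\prec G_{t'}$ if $t'\ge t+2$.

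For the tails, take points $x_i,z_i$ labelled $k_i$ and points $x'_i,z'_i$ labelled $l_i$, for $1\le i\le n$. Take points $y_i$ labelled $c$ and $y'_i$ labelled $b$, for $0\le i\le n$. Take $d$ and $e$ with themselves as labels. Put

$$\begin{aligned}
T_1&=y_0\;(x'_1\cdots x'_n)\;(x_1y_1\cdots x_ny_n)\;d\;y'_0\;(z'_1y'_1\cdots z'_ny'_n)\;(z_1\cdots z_n)\;e,\\
T_2&=y'_0\;(x_1\cdots x_n)\;(x'_1y'_1\cdots x'_ny'_n)\;e\;y_0\;(z_1y_1\cdots z_ny_n)\;(z'_1\cdots z'_n)\;d.
\end{aligned}$$

The first order is $H_1T_1$ with $y_0$ moved to just before $G_{N-1}$. The second is $H_2T_2$ with $y'_0$ moved to just before $G_N$.

Fix $X$ as in the statement. Call a point *present* if its label is in $X$, and let $D=\mathrm{top}(\ell^{-1}X)$. A present point that precedes a member of $D$ in either order belongs to $D$.

If $X\subseteq\{d,e\}$, then $\ell[D]=X$, because $d$ and $e$ are incomparable. So assume that $X$ meets $K\cup L$. The first present point of the second order is in $G_0\cap D$. Hence all present points of $G_0$ are in $D$, and $\ell[D]\supseteq X\setminus\{d,e\}$.

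Suppose $X$ includes neither $K$ nor $L$. Then some $G_t$ with $0<t<N-1$ has no present point, and the present points of $G_0,\dots,G_{t-1}$ form a front. So $\ell[D]=X\setminus\{d,e\}=f_n(X)$.

Now suppose $X$ includes $K$ or $L$. Then every block has a present point. So all present points of the head are in $D$, and so are $y_0$ and $y_0'$ if present. The rest of the argument concerns the tails, which are symmetric, so I may assume $L\subseteq X$. Then all $y_i$ are present and $y_0\in D$. By $T_2$, every present $x_i$ is in $D$, and so is $e$ if present. Consider the following cases.

1. $e\in X$. As $e$ is last in the first order, $\ell[D]=X$. Also $f_n(X)=X$, because $L\cup\{e\}\subseteq X$.

2. $d,e\notin X$. Then $\ell[D]=X=f_n(X)$.

3. $d\in X$, $e\notin X$, and $k_i,k_j\in X$ for some $i<j$. From $x_j\in D$ we get $y_i\in D$ by $T_1$, then $z_i\in D$ by $T_2$, and then $d\in D$ by $T_1$. So $\ell[D]=X=f_n(X)$.

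4. $d\in X$, $e\notin X$, and $X\cap K\subseteq\{k_j\}$ for some $j$. Since $X\cap K\ne\{b\}$, we have $b\notin X$, so no $y'_i$ is present. The present parts of the tails are as follows, with $x_j,z_j$ omitted if $k_j\notin X$:
$$\begin{aligned}
&y_0\;x'_1\cdots x'_n\;y_1\cdots y_{j-1}\;x_j\ \big|\ y_j\cdots y_n\;d\;z'_1\cdots z'_n\;z_j,\\
&x_j\;x'_1\cdots x'_n\;y_0\;y_1\cdots y_{j-1}\ \big|\ z_j\;y_j\cdots y_n\;z'_1\cdots z'_n\;d.
\end{aligned}$$
The same points stand to the left of both bars. Together with the present points of the head, they form a front that omits $d$. So $\ell[D]=X\setminus\{d\}$. This is $f_n(X)$, since $X$ includes no group tie. ∎

The next proof uses the familiar strategy of finding frames that formulas with few variables cannot distinguish (see e.g. Maksimova, Skvortsov and Shehtman 1979).

**Proposition 8.** *Let $\mathbf{Vt}\subseteq\Lambda\subseteq\mathbf{Vd}$ or $\mathbf{VCt}\subseteq\Lambda\subseteq\mathbf{VCd}$. Then $\Lambda$ cannot be axiomatized by schemes with a bounded number of letters together with rules that preserve validity in every frame. In particular, it is not an extension of **Vn** by finitely many axiom schemes.*

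*Proof.* In the second case, use the centered versions of all frames below. Fix $m\ge1$ and $n>2^m$. I show that every $\alpha\in\Lambda$ with at most $m$ variables is valid in $\mathfrak F_n$.

Take any valuation on $\mathfrak F_n$. Two distinct worlds $b,b'\in K$ agree on the variables of $\alpha$, and so do two distinct worlds $c,c'\in L$. Truth at a world of $A$ depends only on the variables true there. So the truth set $X$ of any subformula of $\alpha$ has $X\cap K\ne\{b\}$ and $X\cap L\ne\{c\}$.

Replace $A$ by the points given by Lemma 7, each with the empty structure and the valuation of its label. Give $o$ the two-dimensional structure on these points. By induction and Lemma 7, each subformula of $\alpha$ keeps its value at $o$, and has the same value at a new point as at its label. The new frame is finite and two-dimensional, so $\alpha$ is true throughout the new model. Since $\ell$ is onto, $\alpha$ is true throughout the old one.

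Thus $\mathfrak F_n$ validates all instances of the schemes of $\Lambda$ with at most $m$ letters, and everything derivable from them by the rules. But it does not validate $\theta_n$, which is in $\Lambda$ by Lemma 6. ∎

The *majority relation* of $m$ total preorders puts $u\prec v$ iff more of them rank $u$ strictly before $v$ than rank $v$ strictly before $u$.

**Corollary 9.** *With or without centering, the conclusion of Proposition 8 holds for the logics of plain frames of each of the following kinds: all asymmetric relations; acyclic relations; strict partial orders; majority relations of $m$ total preorders, for any fixed $m\ge2$.*

*Proof.* Each class contains the finite two-dimensional frames. For majorities, supplement the two linear orders by $m-2$ preorders that rank all worlds equally, except that they put the center first if there is one. ∎

For $m=1$ the majority logics are **V** and **VC**. So finite axiomatizability is lost as soon as a second respect of similarity is admitted.

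One might hope to avoid this by using rules that preserve theoremhood without preserving validity in individual frames. Without centering, this does not work. By a *schematic rule* I mean a rule with finitely many premises, applicable in all its substitution instances and without side conditions. Axiom schemes are the case of no premises.

**Proposition 10.** *Let $\mathcal K$ be a class of plain structures containing all finite two-dimensional ones, and let $\Lambda$ be the logic of all frames with structures from $\mathcal K$. No finite set of schematic rules has exactly $\Lambda$ as its set of theorems.*

*Proof.* Suppose there is such a set. Then $\Lambda$ is closed under each rule in it. By a subformula of a rule I mean a subformula of a premise or of the conclusion. Choose $n\ge2$ greater than the number of conditional subformulas of each rule. Let $\mathfrak M$ be a model on the uncentered $\mathfrak F_n$ that refutes $\theta_n$ at $o$. Let $\kappa(\varphi)$ be $\top$ or $\bot$ according as $\varphi$ is true or false at $o$ in $\mathfrak M$.

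Given a $\mathcal K$-model and a set $E$ of its worlds, define *$E$-truth* as follows. At a world in $E$, every formula $\varphi$ has the value $\kappa(\varphi)$. At other worlds the usual clauses apply, with $E$-truth sets in place of truth sets. Let $\Lambda'$ consist of the formulas that are $E$-true everywhere, for all $\mathcal K$-models and all $E$. Then $\theta_n\in\Lambda\setminus\Lambda'$. So it suffices for a contradiction to show that $\Lambda'$ is closed under each rule.

Fix a rule with conclusion $\gamma$, and a substitution $\sigma$ such that $\sigma\pi\in\Lambda'$ for every premise $\pi$. Take a variable $t$ that does not occur in this instance of the rule. Put

$$\varepsilon=t\land\Box(\neg t\land\Box\bot)\land\bigwedge_\rho\big(\sigma\rho\leftrightarrow\kappa(\sigma\rho)\big),$$

where $\rho$ ranges over the conditional subformulas of the rule. Define a translation $*$ that commutes with the Boolean connectives and satisfies

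$$\begin{aligned}
p^*&=(\varepsilon\land\kappa(p))\lor(\neg\varepsilon\land p)\quad\text{for variables }p,\\
(\varphi>\psi)^*&=(\varepsilon\land\kappa(\varphi>\psi))\lor(\neg\varepsilon\land(\varphi^*>\psi^*)).
\end{aligned}$$

By induction, $\varphi^*$ is true at a world iff $\varphi$ is $[\varepsilon]$-true there. Hence $(\sigma\pi)^*\in\Lambda$ for every premise $\pi$.

Let $\tau$ be the substitution $p\mapsto(\sigma p)^*$. I claim that $\tau\rho$ and $(\sigma\rho)^*$ have the same truth set in every $\mathcal K$-model, for each subformula $\rho$ of the rule. The only nontrivial induction step is $\rho=\rho_1>\rho_2$. By the induction hypothesis, $\tau\rho$ is equivalent to $(\sigma\rho_1)^*>(\sigma\rho_2)^*$. This settles the claim at worlds where $\varepsilon$ is false.

Suppose $\varepsilon$ is true at $w$. Every $v\in S_w$ falsifies $\varepsilon$ and has $S_v=\emptyset$, so every formula agrees with its translation at $v$. Therefore $\tau\rho$ has the same value at $w$ as $\sigma\rho$. By the last conjunct of $\varepsilon$, this value is $\kappa(\sigma\rho)$, which is also the value of $(\sigma\rho)^*$. The claim follows.

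By the claim, $\tau\pi\in\Lambda$ for every premise $\pi$. So $\tau\gamma\in\Lambda$, and hence $(\sigma\gamma)^*\in\Lambda$.

Finally, take any $\mathcal K$-model and any set $E$ of its worlds. The rule has fewer than $n$ conditional subformulas $\rho_1>\rho_2$. So there are $b\in K$ and $c\in L$ such that none of the truth sets $X=[\sigma\rho_1]$ in $\mathfrak M$ has $X\cap K=\{b\}$ or $X\cap L=\{c\}$. Modify the model as follows:

1. Add the points given by Lemma 7 as new worlds, with empty structures and with the valuations that their labels have in $\mathfrak M$.
2. Give every world of $E$ the two-dimensional structure on these points.
3. Make $t$ true exactly on $E$.

The result is a $\mathcal K$-model, and by Lemma 7 it has $[\varepsilon]=E$. Since $(\sigma\gamma)^*\in\Lambda$, the formula $\sigma\gamma$ is $E$-true throughout it. The modification does not affect the $E$-truth of formulas without $t$ at old worlds, because old worlds outside $E$ keep their structures. So $\sigma\gamma$ is $E$-true throughout the original model. Therefore $\sigma\gamma\in\Lambda'$. ∎

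Proposition 10 covers the uncentered versions of all the logics in Corollary 9. Its proof uses worlds that are not accessible from themselves, and I do not know whether it extends to the centered versions.

## 6 A Decision Procedure for the Logics of Plain Frames

I have no perspicuous infinite list of axioms for **Vt** or **VCt**. They are nevertheless decidable, within the same bounds as **V** and **VC** (Friedman and Halpern 1994). The difficulty is that membership in a top cycle is witnessed by a path, so it is not enough to keep one world for each conditional.

Say that a pair $(X,Y)$ of subsets of a structure *holds* if $X$ is empty or has a front included in $Y$.

**Lemma 11.** *Let $(X_i,Y_i)$, for $1\le i\le n$, be pairs of subsets of a plain structure on $S$. There is a plain structure on some $S'\subseteq S$, with $|S'|\le n(3n+1)(4n+2)$, in which $(X_i\cap S',Y_i\cap S')$ holds iff $(X_i,Y_i)$ holds in the original structure.*

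*Proof.* Let $D_i$ be a front of $X_i$ included in $Y_i$ if there is one, and let $D_i=X_i$ otherwise. Call two points equivalent if they belong to the same sets among the $X_i,Y_i,D_i$. Let $S_1$ be a set of representatives, so $|S_1|\le8^n$.

Put $u\prec_1v$ iff $u\in D_i$ and $v\in X_i\setminus D_i$ for some $i$. This condition respects equivalence and implies $u\prec v$. Write $u\leadsto v$ for $u\not\prec_1v$. Then $\leadsto$ is reflexive, and any two points are related by it in at least one direction. The $\prec_1$-fronts of a set are its nonempty subsets that are closed under $\leadsto$ within it. I will choose $S'\subseteq S_1$ and equip it with $\prec_1$.

If $(X_i,Y_i)$ holds and $X_i\ne\emptyset$, put one point of $D_i\cap S_1$ into $S'$. Whatever else is added, $D_i\cap S'$ will be a front of $X_i\cap S'$ included in $Y_i$.

Suppose $(X_i,Y_i)$ does not hold, and let $Z=X_i\cap S_1$. The points of $S$ equivalent to members of the least $\prec_1$-front of $Z$ form a $\prec$-front of $X_i$. So that least front contains a point $t\notin Y_i$. From every $u\in Z$ there is a $\leadsto$-path to $t$ within $Z$, since the points reachable from $u$ form a front.

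Consider a shortest such path $v_0\leadsto\dots\leadsto v_q$. Then $v_j\prec_1v_k$ whenever $k\ge j+2$. For $j\le q-2$ choose an index $g(j)$ witnessing $v_j\prec_1v_{j+2}$. If $g(j)=g(k)$ and $k\ge j+4$, then both $v_k\prec_1v_{j+2}$ and $v_{j+2}\prec_1v_k$, which is impossible. So each index is chosen at most four times, and the path has at most $4n+2$ points.

Next I use the usual halving argument for dominating sets in tournaments (see Megiddo and Vishkin 1988). Every nonempty $U\subseteq Z$ contains a point $v$ such that $u\leadsto v$ for at least half of the $u\in U$. Choosing such points repeatedly gives $P\subseteq Z$, with $|P|\le3n+1$, such that every $u\in Z$ has $u\leadsto v$ for some $v\in P$.

Put into $S'$ a shortest path within $Z$ from each point of $P$ to $t$. Whatever else is added, every front of $X_i\cap S'$ will contain a point of $P$, and hence $t$. Each $i$ contributes at most $(3n+1)(4n+2)$ points, which gives the bound. ∎

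**Proposition 12.** ***Vt** and **VCt** are the logics of finite plain frames and of finite centered plain frames, respectively. Both are PSPACE-complete, and their fragments without nested conditionals are coNP-complete.*

*Proof.* Given $\alpha$, let $\Sigma_k$ be the set of its subformulas of conditional depth at most $k$. A *$k$-type* assigns truth values to $\Sigma_k$ and respects the Boolean connectives. It is *realizable* if it occurs at a world of a plain model. Every 0-type is realizable.

A $(k+1)$-type is realizable iff there is a plain structure within the size bound of Lemma 11, with points labelled by realizable $k$-types, that gives each conditional in $\Sigma_{k+1}$ its prescribed value. Here $n$ is the number of these conditionals. Necessity is Lemma 11. For sufficiency, take a disjoint union of models realizing the labels, one for each point, and add a new world with the given structure and the prescribed variables.

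For **VCt**, use centered models throughout. Require that each conditional with a true antecedent have the value of its consequent, apply the test to the remaining conditionals, and put the new world in front.

By induction, every realizable type is realized in a finite model. Guessing the structures and checking their labels recursively, one at a time, takes polynomial space. Since NPSPACE = PSPACE, this gives the upper bound. Without nesting, one guess of polynomial size suffices, so satisfiability is in NP.

For the lower bounds, $\Box$ obeys the Kripke clause for the relation $v\in S_w$. This can be any relation in a plain frame, and any reflexive relation in a centered one. So the modal logics **K** and **KT**, which are PSPACE-hard (Ladner 1977), embed into **Vt** and **VCt** respectively. The fragments without nesting contain classical propositional logic, and are therefore coNP-hard. ∎
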